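# Optimal Rates for the Risk-Return Relation and Other Restrictions on Infinite Order Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parameters that link the conditional moments of a bounded stationary ergodic series given its infinite past, such as $\gamma$ in $E(X_t|\mathcal F_{t-1})=\gamma\,\mathrm{var}(X_t|\mathcal F_{t-1})$. Under identification and rank conditions, such a parameter is either root-$n$ estimable or consistently estimable at no rate at all. We give the criterion, and $\gamma$ is of the second kind.

When the moments are Lipschitz in the past with weights $\lambda^i$, we find the minimax rate for analytic models of finite order $k$ with a scalar series, parameter and nuisance process. It is $\rho_n^{\kappa+o(1)}$, where $\rho_n=\exp\{-\sqrt{2\log(1/\lambda)\log n}\}$. Under ergodicity alone $\kappa=k$. Under a geometric $\beta$-mixing bound with ratio at least $\sqrt\lambda$, $\kappa=\sqrt2\,k$ for even $k$ and $\kappa=\sqrt2(k-1)+1$ for odd $k$.

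Finally, a closed restriction on the conditional distribution can be tested consistently if and only if it is convex.

## 1 Introduction

The conditional distribution of a time series given its whole past can be learned under very weak assumptions. Ornstein (1978) showed this for stationary ergodic binary series, and Algoet (1992) and Morvai et al. (1996) treated more general state spaces. Linton and Sancetta (2009) proposed a kernel estimator that discounts the $i$th lag by $\lambda^i$. They expected slow convergence, and asked which restrictions might restore algebraic rates. Hong and Linton (2020) obtained logarithmic rates and a central limit theorem under weak dependence.

The infinite order regression is usually a first step. Linton and Sancetta motivate it by semiparametric estimation and by specification testing. Their application relates $\mu_t=E(X_t|\mathcal F_{t-1})$ to $\sigma_t^2=\mathrm{var}(X_t|\mathcal F_{t-1})$, where $\mathcal F_{t-1}=\sigma(X_s;s<t)$ and both moments are unrestricted functions of the past. The leading case is the relation of Merton (1973),
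$$\mu_t=\gamma\sigma_t^2.\tag{1}$$
Since $\gamma$ is a single number, one may hope to estimate it at a good rate however slow the first step is. We determine when this hope is justified, and what is possible when it is not. The data are bounded throughout.

Our first result is a dichotomy for restrictions on finitely many conditional moments, under identification and rank conditions. A parameter that is locally determined by the *linear* restrictions implied by the model is root-$n$ estimable under ergodicity alone. Any other smooth parameter is consistently estimable, but every estimator converges arbitrarily slowly for some process. The coefficient in (1) is of the second kind.

Our second and principal result concerns the smoothness class suggested by Linton and Sancetta, in which the moments are Lipschitz with geometric weights. We consider analytic models of the second kind with a scalar series, parameter and nuisance process. Under a nondegeneracy condition such a model has an integer order $k\ge2$, and the minimax rate is a power of
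$$\rho_n=\exp\{-\sqrt{2\log(1/\lambda)\log n}\}.\tag{2}$$
The exponent is $k$ under ergodicity. Under the geometric mixing bound of Condition 5 it is $\sqrt2k$ if $k$ is even and $\sqrt2(k-1)+1$ if $k$ is odd. So mixing improves the rate, by an amount that depends on the parity of $k$, and never makes it algebraic. Model (1) has $k=2$, and adding zero conditional skewness gives $k=3$.

Our third result says that a weakly closed restriction on the conditional distribution has a test consistent against all ergodic alternatives if and only if it is convex. The martingale hypothesis can be tested, and (1) with a given $\gamma\neq0$ cannot.

The work nearest to our rate theorem is on estimating a constant variance in finite dimensional regression, a model of order two. Wang et al. (2008) used moment matching for fixed designs. Müller et al. (2003), Robins et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026) exploit close pairs of observations in random designs. Our exponents $2$ and $2\sqrt2$ are the infinite order counterparts of the fixed and random design rates.

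We borrow several other ideas. Higher order orthogonal estimating equations come from Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). Removing a nuisance by linear restrictions is the principle of Bonhomme (2012). Particular functionals without rates were found for independent data by Ritov and Bickel (1990) and Devroye et al. (2003). Balakrishnan et al. (2023) and Jin et al. (2025) bound the error for particular functionals in terms of a given first step error. On testing, see Ornstein and Weiss (1990), the criterion of Ryabko (2012) for finite alphabets and uniform level, and the role of convexity in Ramdas et al. (2022) and Casgrain et al. (2022).

To our knowledge the general dichotomy, the exponents for all $k$, and the necessity of convexity under pointwise asymptotic level are new. The main new argument is the lower bound for odd $k$, which perturbs the model at many scales at once.

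## 2 The Model and the Estimators

We observe $X_1,\dots,X_n$ with values in $\mathcal X=[-1,1]^v$. Pasts are compared by $d_\lambda(x,y)=\sum_{i\ge1}\lambda^i|x_i-y_i|$, with $\lambda\in(0,1)$. Let $g:\mathcal X\to\mathbb R^d$ be continuous, and let $\mathcal M$ be the interior of the convex hull of $g(\mathcal X)$. The model is
$$m_t:=E(g(X_t)|\mathcal F_{t-1})=f(\eta_t,\theta).\tag{3}$$
Here $f:H\times\Theta\to\mathcal M$ is known, $H\subset\mathbb R^q$ and $\Theta\subset\mathbb R^p$ are compact boxes with nonempty interior, and $\eta_t$ is an unknown function of the past. For (1), take $g(x)=(x,x^2)$, $\eta_t=\sigma_t^2$ and $f(\eta,\gamma)=(\gamma\eta,\eta+\gamma^2\eta^2)$.

Put $M_\theta=f(H,\theta)$. Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R^{1+d}$ onto $\{w:w'(1,m)=0\text{ for all }m\in M_\theta\}$. It records the linear restrictions implied by the model, or equivalently the affine hull of $M_\theta$. All minimizers below are chosen measurably.

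**A consistent estimator.** There are functions $\tilde m_t$ of $X_1,\dots,X_{t-1}$ such that $E|\tilde m_t-m_t|\to0$ for every stationary ergodic process. This follows from Algoet (1992), or Morvai et al. (1996), by stationarity and bounded convergence. Let $\tilde\theta_n$ minimize $n^{-1}\sum_t\mathrm{dist}(\tilde m_t,M_\tau)$ over $\tau\in\Theta$.

The remaining estimators are for $v=p=q=1$.

**Definition 1** *The model has order $k\ge2$ if, at every point of $H\times\Theta$, the vectors $\partial_\eta f,\dots,\partial^k_\eta f$ are linearly independent and*
$$\partial_\theta f=\sum_{j=1}^kc_j(\eta,\theta)\,\partial_\eta^jf,\qquad c_k\neq0.\tag{4}$$

Let $\ell_i(\eta,\tau)$ be the vector in the span of these derivatives with $\ell_i'\partial_\eta^jf=j!\,1\{i=j\}$ for $j\le k$. Put $\phi_0=1$ and $\phi_i(y;\eta,\tau)=\ell_i'(y-f(\eta,\tau))$ for $1\le i\le k$. Then
$$\phi_i(f(\eta+e,\tau);\eta,\tau)=e^i+O(|e|^{k+1}),\qquad \partial_\tau\phi_k(y;\eta,\tau)\big|_{y=f(\eta,\tau)}=-k!\,c_k.\tag{5}$$

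For $a>0$ let $b_i(a)=\max\{0,\lceil\log_2(\lambda^i\rho_n^{-a})\rceil\}$. Two pasts are in the same *cell of scale $a$* if, for every $i$, their $i$th lags lie in the same one of $2^{b_i(a)}$ equal subintervals of $\mathcal X$. These partitions are nested and involve $O(\sqrt{\log n})$ lags. Summing the $b_i(a)$ shows that there are
$$N_a=n^{a^2+o(1)}\text{ cells, each of }d_\lambda\text{-diameter }O(\rho_n^a\sqrt{\log n}).\tag{6}$$
Fix $a<1$. Given a first step estimate $\hat m$, let $(\hat\eta,\hat\tau)$ minimize $|\hat m-f(\eta,\tau)|$.

**The recursive estimator.** Let $\hat m_t$ average $g(X_s)$ over the earlier dates whose past is in the same cell of scale $a$ as that of $t$. Use only dates whose cell is observed, and put $\hat m_t=0$ when no such average exists. Set
$$\Psi_n(\tau)=n^{-1}\sum_t\phi_k(g(X_t);\hat\eta_t,\tau).$$

**The matching estimator.** Keep the dates that are multiples of $\lceil\log^2n\rceil$, and split them into two halves of size $n'$. Call a cell of scale $a$ *busy* if it receives at least $n'/(4N_a)$ dates of the first half. For each busy cell let $\hat m$ average $g(X_t)$ over those dates.

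Cut the second half into groups of size $4\lceil N_{\sqrt2a}^{1/2}\rceil$. In each group take the first pair of dates $(t,s)$, if any, that share a cell of scale $\sqrt2a$ inside a busy cell. Let $\Psi_n(\tau)$ be the average over these pairs of $S(g(X_t),g(X_s);\hat\eta,\tau)$, where $\hat\eta$ comes from the busy cell and
$$S(y,y';\eta,\tau)=\sum_{i,j=0}^ks_{ij}(\eta,\tau)\,\phi_i(y;\eta,\tau)\,\phi_j(y';\eta,\tau).$$
The coefficients $s_{ij}$ are constructed in Lemma 3.

In both cases let $\bar\tau$ be the average of the $\hat\tau$'s, and minimize $|\Psi_n(\tau)|$ over $\tau\in\Theta$ with $|\tau-\bar\tau|\le1/\log n$. Call the results $\hat\theta_n^{(1)}$ and $\hat\theta_n^{(2)}$.

## 3 Main Results

We begin with the case where no smoothness in the past is assumed.

**Condition 1** *$(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $m_0\in M_\theta$ a.s. for some $\theta\in\Theta$.*

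**Condition 2** *$f$ is continuous. For every $\theta$ and every nonempty open $O\subset H$, the set $f(O,\theta)$ has the same affine hull as $M_\theta$ and is contained in no $M_\tau$ with $\tau\ne\theta$. On the interior of $\Theta$, the map $\theta\mapsto\Pi_\theta$ is $C^1$ and its derivative $\dot\Pi_\theta$ has constant rank.*

Let $\mathcal P$ be the set of laws satisfying Condition 1 for which $\theta$ is unique and interior, and the support of $m_0$ has the same affine hull as $M_\theta$.

**Theorem 1** *Assume Condition 2 and let $\psi:\Theta\to\mathbb R$ be $C^1$. Then $\tilde\theta_n\to\theta$ in probability for every $P\in\mathcal P$. Moreover:*

*(a) If $\ker\dot\Pi_\theta\subset\ker\dot\psi_\theta$ at every interior $\theta$, some estimator satisfies $T_n-\psi(\theta)=O_P(n^{-1/2})$ for every $P\in\mathcal P$.*

*(b) Otherwise, for every estimator $T_n$ and every sequence $r_n\downarrow0$ there is a $P\in\mathcal P$ with*
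$$\limsup_{n\to\infty}P(|T_n-\psi(\theta)|>r_n)=1.$$
*The process can be taken to be a causal function of an i.i.d. sequence, with a conditional law that is $d_\lambda$-continuous in the past in total variation.*

To obtain rates in case (b) we need a quantitative form of continuity. Fix constants $B,B'>0$ and $\varrho\in[\sqrt\lambda,1)$.

**Condition 3** *$v=p=q=1$. The map $f$ is real analytic near $H\times\Theta$ and one-to-one on $H\times\Theta$, and the model has order $k$.*

**Condition 4** *$m_t=m(X_{t-1},X_{t-2},\dots)$ a.s., where $|m(x)-m(y)|\le B\,d_\lambda(x,y)$.*

**Condition 5** *The $\beta$-mixing coefficients of $(X_t)$ satisfy $\beta(j)\le B'\varrho^j$ for $j\geq1$.*

Let $\mathcal P_1$ be the set of laws satisfying Conditions 1 and 4, and let $\mathcal P_2$ be the subset satisfying Condition 5.

**Theorem 2** *Assume Condition 3 and put*
$$\kappa_1=k,\qquad\kappa_2=\begin{cases}\sqrt2\,k,&k\text{ even},\\ \sqrt2\,(k-1)+1,&k\text{ odd}.\end{cases}$$
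*Let $i\in\{1,2\}$ and $\iota>0$. If $a<1$ is close enough to one, then*
$$\sup_{P\in\mathcal P_i}P\big(|\hat\theta_n^{(i)}-\theta|>\rho_n^{\kappa_i-\iota}\big)\to0.$$
*Conversely, every estimator $T_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_i}P\big(|T_n-\theta|>\rho_n^{\kappa_i+\iota}\big)\ge1/2.$$

The last result concerns the whole conditional law $\pi_t$ of $X_t$ given $\mathcal F_{t-1}$. Call a sequence of tests *consistent at level $\alpha$* if the upper limit of its rejection probability is at most $\alpha$ under each stationary ergodic law in the null, and the rejection probability tends to one under every other stationary ergodic law.

**Theorem 3** *Let $\mathcal C$ be a nonempty weakly closed set of laws on $\mathcal X$, and let $0<\alpha<1$. The hypothesis that $\pi_0\in\mathcal C$ a.s. has a test consistent at level $\alpha$ if and only if $\mathcal C$ is convex. In that case the test can have level $\alpha$ for every $n$.*

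## 4 Discussion

### 4.1 Remarks on Conditions 2 and 3

The spanning requirement in Condition 2 is automatic when $f$ is analytic in $\eta$. Under Condition 3, equation (4) expresses every partial derivative of $f$ through derivatives in $\eta$ alone. By analyticity the affine hull of $M_\theta$ then does not depend on $\theta$. So Condition 3 implies Condition 2 with $\dot\Pi_\theta=0$, and $\theta$ falls under Theorem 1(b).

### 4.2 Remarks on the Exponents

The exponents can be explained informally. By (4), a change of order $\epsilon^k$ in $\theta$ is imitated by fluctuations of size $\epsilon$ in $\eta_t$. Such fluctuations are invisible if they are drawn independently on cells that the sample visits only once.

Without mixing, the series can avoid repeats as soon as there are a few more than $n$ cells. By (6) this gives $\epsilon\approx\rho_n$. A mixing series has repeats until there are $n^2$ cells, which gives $\epsilon\approx\rho_n^{\sqrt2}$.

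A close pair with nuisance values $e,e'$ supports an estimating equation with bias $(e-e')^k$. For odd $k$ this expression is antisymmetric, and its sensitivity to $\theta$ cancels. We therefore use $e(e-e')^{k-1}$, in which one factor has only first step accuracy. Triples and larger clusters exist at intermediate scales and might be expected to repair the loss. The lower bound shows that they do not.

## 5 Application

Consider (1) with $\sigma_t^2\in H=[s_-,s_+]$ and $\gamma\in\Theta=[\gamma_-,\gamma_+]$, where $s_-,\gamma_->0$. Fix $d\ge2$ and require that the first $d$ conditional moments be those of $N(\mu_t,\sigma_t^2)$. For $d=2$ this adds nothing to (1).

**Corollary 1** *If $s_+$ is small enough, this model satisfies Condition 3 with $k=d$. For $d=2$ it suffices that $s_++\gamma_+^2s_+^2<1$. Hence $\gamma$ is consistently estimable on $\mathcal P$ but has no rate there. On $\mathcal P_1$ and $\mathcal P_2$ its minimax exponents are those of Theorem 2.*

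| Model | Exponent on $\mathcal P_1$ | Exponent on $\mathcal P_2$ |
|---|---|---|
| (1) alone | $2$ | $2\sqrt2$ |
| with zero conditional skewness | $3$ | $2\sqrt2+1$ |
| also with normal conditional kurtosis | $4$ | $4\sqrt2$ |

The lower bounds carry over to $\varphi(s_0)$ in the model $\mu_t=\varphi(\sigma_t^2)$ of Linton and Sancetta, for $s_0$ interior to $H$ and any class of curves containing the lines $\gamma s$, $\gamma\in\Theta$. The proof of Theorem 1(b) allows $s_0$ to be interior to the support of $\sigma_t^2$, so the failure is not one of identification.

The outcome changes if we also observe $R_t\in[-1,1]$ with $E(R_t|\mathcal F_{t-1})=\sigma_t^2$. The model then implies the linear restriction $E(X_t-\gamma R_t|\mathcal F_{t-1})=0$, and Theorem 1(a) applies. This is the instrumental variable approach of Pagan and Ullah (1988).

For testing, note that mixing two laws with different means adds to the variance. So (1) with a given $\gamma\ne0$ is not a convex restriction, and neither is $\sigma_t^2=s$ with a given $s\in(0,1)$. By Theorem 3 neither has a consistent test.

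## 6 Concluding Remarks

Under our conditions, a second step parameter escapes the slowness of the infinite order regression exactly when linear conditional moment restrictions determine it locally. The lower bounds are worst case statements. They do not apply to submodels with a parametric volatility recursion or i.i.d. standardized innovations.

Theorem 2 takes $\lambda$ as known and determines the rate up to a factor $\rho_n^{o(1)}$. We have not treated vector valued $\eta_t$ there, or mixing bounds with ratio below $\sqrt\lambda$.

## A Appendix: Proof of Main Results

Constants $c,C$ do not depend on $n$ or on the law. The lower bounds in Theorems 1 and 2 use the following device.

**Lemma 1** *Let $m_*\in\mathcal M$. There are a ball $\mathcal N$ around $m_*$, finitely many disjoint segments $x_j(u)=x_j+\varepsilon u\mathbf e_1$, $u\in[0,1]$, in $\mathcal X$, and continuous functions $p_j(m,u)$ that are affine in $m$ and positive for $m\in\mathcal N$, such that*
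$$\sum_jp_j(m,u)=1,\qquad\sum_jp_j(m,u)\,g(x_j(u))=m.$$

**Proof.** The point $m_*$ is interior to the convex hull of finitely many $g(x_j)$, and the $x_j$ may be taken distinct and interior to $\mathcal X$. So $m_*$ is a convex combination of them with strictly positive weights $p_*$. The matrix $\Gamma(u)$ with columns $(1,g(x_j(u)))$ has full row rank for small $\varepsilon$. Put $p(m,u)=p_*+\Gamma(u)^+\{(1,m)-\Gamma(u)p_*\}$, with the Moore–Penrose inverse, and take $\varepsilon$ and $\mathcal N$ small. ∎

Let $(U_t)$ be stationary and ergodic in $[0,1]$, and let $m:[0,1]^{\mathbb N}\to\mathcal N$ be measurable. Using an independent i.i.d. uniform sequence $(V_t)$ and the quantile transform, draw $J_t$ with probabilities $p_j(m(U_{t-1},U_{t-2},\dots),U_t)$. We call $X_t=x_{J_t}(U_t)$ the *coded process*.

It is stationary and ergodic, as a factor of the product of an ergodic and an i.i.d. sequence. Because the segments are disjoint, $U_t=\upsilon(X_t)$ for a fixed Lipschitz map $\upsilon:\mathcal X\to[0,1]$. Conditioning first on all of $U$ and on the earlier $V$'s therefore gives $m_t=m(U_{t-1},U_{t-2},\dots)$. If $X'$ is coded from $m'$ with the same $U$ and $V$, then
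$$P(X_t\ne X_t')\le C\|m-m'\|_\infty.\tag{7}$$
If $U$ is i.i.d. and $m$ is continuous, the coded process has the properties in the last sentence of Theorem 1.

**Lemma 2** *Let $Z$ be a compact metric space and $\mathbb B$ the closed unit ball of $\mathbb R^q$. Let $F:Z\times\mathbb B\times(0,1)\to\mathcal A$ be continuous, where $\mathcal A\subset\mathbb R^d$ is affine. Suppose $F(z,\mathbb B,s_0)$ has affine hull $\mathcal A$ for every $z$. Then for all $s$ near $s_0$ there are continuous maps $\zeta_s:Z\times[0,1]\to\mathbb B$ such that $\int_0^1F(z,\zeta_s(z,w),s)\,dw$ does not depend on $s$.*

**Proof.** By compactness, some finite subset of $\mathbb B$ has an image under $F(z,\cdot,s_0)$ that spans $\mathcal A$ for every $z$. Let $\chi:[0,1]\to\mathbb B$ be a path through this subset. Let $\bar F_s(z)$ and $\Omega_s(z)$ be the mean and covariance of $F(z,\chi(w),s)$ for uniform $w$. For $s$ near $s_0$, $\Omega_s(z)$ is uniformly invertible on the direction space of $\mathcal A$. Hence
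$$1+(\bar F_{s_0}(z)-\bar F_s(z))'\,\Omega_s(z)^{-1}\big(F(z,\chi(w),s)-\bar F_s(z)\big)$$
is a density in $w$, bounded below by $1/2$. Under it $F(z,\chi(w),s)$ has mean $\bar F_{s_0}(z)$. Let $\zeta_s(z,\cdot)$ be $\chi$ composed with its quantile function. ∎

**Proof. [Theorem 1]** The distance $\mathrm{dist}(m,M_\tau)$ is Lipschitz in $m$ and equicontinuous in $\tau$. So the criterion defining $\tilde\theta_n$ converges uniformly, in probability, to $E\,\mathrm{dist}(m_0,M_\tau)$. This limit is continuous and vanishes only at $\theta$, which gives consistency.

(a) List the monomials $z_{l,t}$ in the coordinates of $X_{t-1},X_{t-2},\dots$ so that the $l$th uses at most $l$ lags. Put
$$\hat A_l=n^{-1}\sum_{t=l+1}^nz_{l,t}\,(1,g(X_t)),\qquad\hat\Sigma=\sum_{l<n}2^{-l}\hat A_l\hat A_l'.$$
By the ergodic theorem $\hat\Sigma\to\Sigma=\sum_l2^{-l}A_lA_l'$ a.s., where $A_l=E[z_{l,0}(1,m_0)]$. Polynomials are dense in $L^2(\mathcal F_{-1})$, so $\Sigma w=0$ if and only if $w'(1,m_0)=0$ a.s. Thus $\ker\Sigma$ is the range of $\Pi_\theta$, whose dimension $r$ is the same for all interior $\theta$.

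Each $\Pi_\theta\hat A_l$ is an average of bounded martingale differences, so $\|\Pi_\theta\hat\Sigma\|=O_P(n^{-1/2})$. Let $\hat\Pi$ project onto the eigenvectors of $\hat\Sigma$ for its $r$ smallest eigenvalues. The other eigenvalues have positive limits, so in Frobenius norm
$$\|\hat\Pi-\Pi_\theta\|=\sqrt2\,\|\Pi_\theta(I-\hat\Pi)\|=O_P(n^{-1/2}).$$

Let $R(\tau)$ be the supremum of the radii of balls around $\tau$, inside $\Theta$, on which $|\psi(\tau')-\psi(\tau'')|\le C\|\Pi_{\tau'}-\Pi_{\tau''}\|$ for some $C$. The function $R$ is 1-Lipschitz. It is positive in the interior, because the constant rank theorem and the kernel inclusion make $\psi$ locally a $C^1$ function of $\Pi$.

Let $\hat\theta$ minimize $\|\Pi_\tau-\hat\Pi\|$ over $|\tau-\tilde\theta_n|\le R(\tilde\theta_n)/2$. When $|\tilde\theta_n-\theta|\le R(\theta)/4$, this ball contains $\theta$ and lies within $7R(\theta)/8$ of it. Then $|\psi(\hat\theta)-\psi(\theta)|\le C_\theta\|\hat\Pi-\Pi_\theta\|$, which proves (a).

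(b) The constant rank theorem gives a curve $\theta(s)$, $s\in(0,1)$, of interior points along which $\Pi$ is constant and $\psi$ is strictly monotone. So the sets $M_{\theta(s)}$ have a common affine hull $\mathcal A$.

Take $\eta_0$ interior to $H$ and put $\eta^0(u)=\eta_0+r_0(2u_1-1,\dots,2u_q-1)$. Let $\mathcal B$ be the set of pairs $(s,\eta)$, where $\eta:[0,1]^{\mathbb N}\to\mathbb R^q$ is continuous and $\|\eta-\eta^0\|_\infty<r_0/2$. It is open in a Banach space, hence a Baire space.

If $r_0$ and the curve are small, each pair defines a coded process $P_{s,\eta}$ with i.i.d. uniform $U$ and $m=f(\eta(\cdot),\theta(s))$. By the Poincaré–Miranda theorem, the range of $\eta$ contains a neighbourhood of $\eta_0$. Condition 2 then gives $P_{s,\eta}\in\mathcal P$.

Let $\mathcal G_N$ be the set of pairs such that
$$P_{s,\eta}\big(|T_n-\psi(\theta(s))|>r_n\big)>1-2/N\quad\text{for some }n\ge N.$$
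It is open by (7) and Fatou's lemma. By Baire's theorem it suffices to show that it is dense.

Functions of finitely many coordinates are dense, so take $(s_0,\eta)\in\mathcal B$ with $\eta$ depending only on $z=(u_1,\dots,u_K)$. For small $\delta$, apply Lemma 2 to $F(z,e,s)=f(\eta(z)+\delta e,\theta(s))$. Choose distinct $s_1,\dots,s_N$ within $\delta$ of $s_0$ to which the lemma applies. Then choose $n\ge N$ so that the values $\psi(\theta(s_i))$ are more than $2r_n$ apart, and put
$$\eta_i(u)=\eta(z)+\delta\zeta_{s_i}(z,u_{n+K}).$$

The variables $U_{t-n-K}$, $1\le t\le n$, are i.i.d. and independent of $U_{1-K},\dots,U_n$. Since $p_j$ is affine in $m$, integrating them out shows that $(X_1,\dots,X_n)$ has the same law under every $P_{s_i,\eta_i}$. The events $|T_n-\psi(\theta(s_i))|\le r_n$ are disjoint, so one of them has probability at most $1/N$. The corresponding pair lies in $\mathcal G_N$ and is within $2\delta$ of $(s_0,\eta)$. ∎

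From now until the proof of Theorem 3, Condition 3 holds and $\rho=\rho_n$. Every power of $\log n$ is $\rho^{o(1)}$, and every negative power of $n$ is eventually smaller than any fixed power of $\rho$. Put
$$Q(e,e')=(e-e')^k\ \text{ for even }k,\qquad Q(e,e')=e(e-e')^{k-1}\ \text{ for odd }k.$$

**Lemma 3** *There are smooth coefficients $s_{ij}$ with the following properties. If $\eta,\eta+e,\eta+e'\in H$, $|e|,|e'|\le\delta$, $|e-e'|\le\epsilon$ and $\delta^2\le\epsilon\le1$, then*
$$|S(f(\eta+e,\tau),f(\eta+e',\tau);\eta,\tau)-Q(e,e')|\le C\epsilon^k\delta.$$
*At $y=y'=f(\eta,\tau)$, the derivative $\partial_\tau S(y,y';\eta,\tau)$ equals $-2k!\,c_k$ for even $k$ and $-k!\,c_k$ for odd $k$.*

**Proof.** For $i+j\le k$ let $s_{ij}$ be the coefficient of $e^ie'^j$ in $Q$. We choose the coefficients with $i+j=k+r$ successively for $r=1,\dots,k$.

Let $G_r$ be the part of degree $k+r$ in the Taylor expansion, in $(e,e')$, of the terms chosen so far. There is a unique form $G_r^*$ of degree $k-r$ such that $(e-e')^{k-r+1}$ divides $G_r+(ee')^rG_r^*$. Indeed, on setting $e'=1$, the polynomial $e^r$ is invertible modulo $(e-1)^{k-r+1}$. The form $G_r^*$ depends linearly on $G_r$.

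Take the coefficients of $(ee')^rG_r^*$ as the new $s_{ij}$. They have $1\le i,j\le k$, and by (5) they leave lower degrees unchanged. The final error is at most $C\sum_{r=1}^{k+1}\epsilon^{k-r+1}\delta^{2r-1}\le C\epsilon^k\delta$, where the last term of the sum is the Taylor remainder.

Only $s_{k0}$ and $s_{0k}$ contribute to the stated derivative, which follows from (5). ∎

**Proof. [Theorem 2, upper bounds]** Call an event *likely* if its probability tends to one uniformly over the class. The map $f$ is a one-to-one immersion of a compact box, so its inverse is Lipschitz. Hence
$$|\hat\eta-\eta|+|\hat\tau-\theta|\le C|\hat m-f(\eta,\theta)|.$$
Both versions of $\Psi_n$ have bounded second derivative. So if
$$|\bar\tau-\theta|\le1/\log n,\qquad|\Psi_n'(\theta)|\ge c,\qquad|\Psi_n(\theta)|\le r_n\tag{8}$$
is likely, an error of at most $4r_n/c$ is likely. It suffices to prove (8) with $r_n=\rho^{a\kappa_i+o(1)}$.

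*The class $\mathcal P_1$.* For a fixed cell, the sum of $g(X_s)-m_s$ over its first $j$ visits is a stopped martingale with second moment at most $Cj$. Divide by $j^2$ and sum over cells and over $j\le n$. Since $g$ is bounded and $k\ge2$, Condition 4 and (6) give
$$E\,n^{-1}\sum_t|\hat m_t-m_t|^k\le C(\rho^a\sqrt{\log n})^k+CN_a\frac{\log n}n=\rho^{ak+o(1)}.\tag{9}$$

The variable $\hat\eta_t$ is $\mathcal F_{t-1}$-measurable and $\phi_k$ is affine in $y$. By (5), the $t$th term of $\Psi_n(\theta)$ is a bounded martingale difference plus $O(|\hat\eta_t-\eta_t|^k)$. The $t$th term of $\Psi_n'(\theta)$ is a bounded martingale difference plus $-k!\,c_k(\hat\eta_t,\theta)+O(|\hat\eta_t-\eta_t|)$. The function $c_k$ has constant sign and is bounded away from zero. So (9) and Markov's inequality give (8).

*The class $\mathcal P_2$.* The joint law of $r$ blocks separated by gaps of length $j$ is within $r\beta(j)$ of the product law in total variation (Yu, 1994, Lemma 4.1). Each retained date uses $O(\sqrt{\log n})$ lags. So, at a cost of $o(1)$ in probability, the retained blocks may be treated as i.i.d.

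We have $n'/N_a=n^{1-a^2+o(1)}$. By the Chernoff and Hoeffding inequalities, the following two events are likely. First, all cells of scale $a$ with probability at least $1/(2N_a)$ are busy, so that busy cells have total probability at least $1/2$. Second, in every busy cell $\hat m$ is within $\rho^a$ of the conditional mean of $g(X_t)$ given that cell. Condition on a first half for which both hold.

With probability at least $1/2$, half or more of a group falls in busy cells. Among $r$ i.i.d. draws from at most $N$ values, the chance of no repeat is at most $\exp\{-r(r-1)/(2N)\}$, since it is largest for the uniform law. So each group yields a pair with probability at least $1/4$, independently of the others. It is therefore likely that there are $n^{1-a^2+o(1)}$ pairs.

Condition also on the cells of scale $\sqrt2a$ of all dates in the second half. The terms of $\Psi_n$ are then bounded and independent. Since $S$ is affine in each of $y,y'$, a term of $\Psi_n(\theta)$ has mean
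$$\iint S(f(\eta,\theta),f(\eta',\theta);\hat\eta,\theta)\,\Lambda(d\eta)\Lambda(d\eta'),$$
where $\Lambda$ is the law of $\eta_t$ given the common cell. On its support,
$$|\eta-\hat\eta|\le\delta:=C\rho^a\sqrt{\log n},\qquad|\eta-\eta'|\le\epsilon:=C\rho^{\sqrt2a}\sqrt{\log n}.$$
By Lemma 3 the mean is $O(\epsilon^k)$ for even $k$ and $O(\epsilon^{k-1}\delta)$ for odd $k$. Likewise, each term of $\Psi_n'(\theta)$ has mean within $O(\delta)$ of the derivative in Lemma 3. Chebyshev's inequality gives (8). ∎

We turn to the lower bounds. Take an interior $\theta_0$, and let $\mathcal A$ be the affine hull of $M_{\theta_0}$, of dimension $d_0$. As noted in Section 4.1, $f$ takes its values in $\mathcal A$. Linearly independent analytic functions have a Wronskian that is not identically zero. So at some interior $\eta_0$ the vectors $\partial_\eta^jf$, $1\le j\le d_0$, form a basis of the direction space of $\mathcal A$.

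We work near $(\eta_0,\theta_0)$, move this point to the origin, and use Lemma 1 with $m_*=f(0,0)$. For odd $k$ we also replace $\eta$ by $\int_0^\eta c_k(s,\theta)^{-1/k}ds$. This preserves the form of (4) and makes $c_k\equiv1$.

For $\rho^2\le\epsilon\le\rho$, let $\mathcal S(e,\tau)$ be the convex hull of the points $f(e+l\epsilon,\tau)$, $l=0,\dots,d_0$, and let $\bar f(e,\tau)$ be their average.

**Lemma 4** *The following hold for large $n$.*

*(i) If $\Delta=o(\epsilon^k)$, then $\bar f(0,\Delta)\in\mathcal S(0,0)$.*

*(ii) Suppose $c_k\equiv1$ and $\Delta=o(\epsilon^{k-1})$. Let $F_1$ be the Taylor polynomial of $\bar f(\cdot,\Delta)$ at zero of degree $D=(k+2)d_0$, and let $F_0=\exp(-\Delta\partial_e^k)F_1$, a finite sum. Then $F_s(e)\in\mathcal S(e,s\Delta)$ for $s=0,1$ and $|e|\le\rho$.*

**Proof.** For $(e,\tau)$ near the origin, let $\|\cdot\|$ be the maximum norm of the coordinates in the basis $\epsilon^j\partial_\eta^jf(e,\tau)/j!$, $1\le j\le d_0$. Then $\|y\|\le C\epsilon^{-d_0}|y|$. With origin $f(e,\tau)$, the vertices of $\mathcal S(e,\tau)$ have coordinates $(l,l^2,\dots,l^{d_0})+O(\epsilon)$. So $\mathcal S(e,\tau)$ contains a $\|\cdot\|$-ball in $\mathcal A$ of fixed radius around $\bar f(e,\tau)$. Taylor's formula also gives
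$$\|\partial_\eta^jf(e+l\epsilon,\tau)\|\le C_j\epsilon^{-j},\qquad j\ge1.\tag{10}$$

(i) By (4), $\partial_\theta^if$ is a combination of $\partial_\eta^jf$, $1\le j\le ik$, with smooth coefficients. Expanding in $\Delta$ and using (10),
$$\|\bar f(0,\Delta)-\bar f(0,0)\|\le C\sum_{i=1}^{d_0}(\Delta\epsilon^{-k})^i+C\Delta^{d_0+1}\epsilon^{-d_0}\to0.$$

(ii) We have $F_1(e)-\bar f(e,\Delta)=O(\rho^{D+1})=o(\epsilon^{d_0})$, which settles $s=1$.

For $s=0$, put $\mathcal L=\partial_\theta-\partial_\eta^k$. We claim that $\mathcal L^if=\mathcal R_if$, where $\mathcal R_i$ is a differential operator in $\eta$ of order at most $i(k-1)$, with smooth coefficients and no constant term. For $i=1$ this is (4). Inductively take $\mathcal R_{i+1}=[\mathcal L,\mathcal R_i]+\mathcal R_i\mathcal R_1$, and note that the leading terms cancel in the commutator.

Expanding both the exponential and $\bar f(e,\Delta)$ in powers of $\Delta$ gives
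$$F_0(e)=\sum_{i=0}^{d_0}\frac{\Delta^i}{i!}\mathcal L^i\bar f(e,0)+O(\Delta^{d_0+1}+\rho^{D+1-kd_0}).$$
The remainder is $o(\epsilon^{d_0})$. By (10), the term with $i\ge1$ has norm $O((\Delta\epsilon^{1-k})^i)=o(1)$. ∎

Next we choose the process $U$. Let $J=\lceil\log n\rceil$ and $\vartheta=(1-1/J)/2$. Let $\mathcal U\subset[0,1]$ consist of the numbers $\sum_{j=1}^Ju_j\vartheta^j$ with digits $u_j\in\{0,1\}$. Two such numbers that first differ at digit $j$ are at least $c2^{-j}/J$ apart.

For sequences in $\mathcal U$, define the cells of scale $a$ by the first $b_i(a)$ digits of lag $i$. There are again $N_a$ of them, and
$$\text{sequences in different cells of scale }a\text{ are at }d_\lambda\text{-distance at least }c\rho^a/\log n.\tag{11}$$

Fix an integer $L\ge1$, on which constants may now depend. For $1\le j\le L+1$ put
$$a_j=\sqrt{1+j/L},\qquad\omega_j=\rho^{a_j}/\log^3n.$$
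A *$j$-cell* is a cell of scale $a_j$, and there are $n^{1+j/L+o(1)}$ of them. Let $K$ be the number of lags used by the $(L+1)$-cells, and define the window $W_t=(U_{t-1},\dots,U_{t-K})$. Write $I_j(t,s)=1$ if $W_t$ and $W_s$ share a $j$-cell, and $I_j(t,s)=0$ otherwise.

Call $W_1,\dots,W_n$ *sparse* if:

- (S1) no two dates share an $(L+1)$-cell;
- (S2) there are no distinct $t,s,r$ and $1\le j\le L$ with $I_j(t,s)=I_{L+1-j}(t,r)=1$;
- (S3) no $1$-cell contains more than $L+1$ dates.

**Lemma 5** *(i) For large $n$, some sequence in $\mathcal U$ of period $n$ has $W_1,\dots,W_n$ in distinct $1$-cells. (ii) If $U$ is i.i.d. uniform on $\mathcal U$, the windows are sparse with probability tending to one.*

**Proof.** For i.i.d. uniform variables, two windows share a $1$-cell with probability exactly $1/N_{a_1}$, even when they overlap. To see this, reveal the variables in time order. The same is true on a cycle of length $n$, because two windows lie in an arc of length at most $n/2+K\le n$.

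(i) The Lovász local lemma says that events of probability at most $p$, each mutually independent of all but $r$ of the others, can all be avoided if $ep(r+1)\le1$ (Alon and Spencer, 2016, Corollary 5.1.2). Apply it on the cycle to the events that two windows share a $1$-cell. Here $p=n^{-1-1/L+o(1)}$ and $r\le2K^2n$.

(ii) The probability that two overlapping windows share a $1$-cell is at most $nK/N_{a_1}\to0$. Outside this event, a violation of (S1)–(S3) involves only disjoint windows, which are independent. For each of the three properties the expected number of such violations is at most $n^{-1/L+o(1)}$. ∎

The next lemma is where the parity of $k$ enters. It writes a differential operator as a combination of shifts by functions that do not depend on the sample. Put $a^*=(k-1)a_{L+1}+a_1$.

**Lemma 6** *Let $k$ be odd and let $A$ be a $1$-cell. There is a finitely supported signed measure $\nu$ on functions $h:A\to\mathbb R$, of total mass zero and total variation at most $C\rho^{-a^*}\log^{3k}n$, with the following properties.*

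*(i) Each $h$ in its support is a sum $\sum_jh_j$, with $h_j$ constant on $j$-cells and $|h_j|\le C\omega_j$.*

*(ii) For every sparse sample and every polynomial $G$ of degree at most $(L+1)D$ in the variables $e=(e_t:W_t\in A)$,*
$$\int G\big((e_t+h(W_t))_t\big)\,\nu(dh)=\sum_t\partial_t^kG(e),\qquad\partial_t=\partial/\partial e_t.$$

**Proof.** All sums over dates are restricted to $W_t\in A$.

*Step 1: tree operators.* Take a tree on the vertices $1,\dots,k$ whose edges carry labels $j(i,i')\in\{1,\dots,L+1\}$. It defines the operator
$$\sum_{t_1,\dots,t_k}\ \prod_{\text{edges }(i,i')}I_{j(i,i')}(t_i,t_{i'})\ \partial_{t_1}\cdots\partial_{t_k}.\tag{12}$$
Let $j_i$ be the largest label at vertex $i$, and call $\sum_ia_{j_i}$ the *cost* of the tree.

For each edge, with label $j$, draw independent fair signs on the $j$-cells. Let $\xi_i$ be the product of the sign functions of the edges at vertex $i$. It is constant on $j_i$-cells. Then (12) equals $E\prod_i\big(\sum_t\xi_i(W_t)\partial_t\big)$.

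There are constants $\gamma_l$, summing to zero, such that $q'(0)=\sum_{l=0}^{(L+1)D}\gamma_lq(l)$ for all univariate polynomials $q$ of degree at most $(L+1)D$. So the $i$th factor acts as the combination of shifts by $l\omega_{j_i}\xi_i$ with weights $\gamma_l/\omega_{j_i}$. Compose the factors and average over the signs. This represents (12) by a signed measure of mass zero that satisfies (i) and has total variation at most $C\rho^{-\text{cost}}\log^{3k}n$.

It remains to write $\sum_t\partial_t^k$, on all sparse samples, as one fixed combination of tree operators of cost at most $a^*$.

*Step 2: telescoping.* Put $\partial_{t,j}=\sum_sI_j(t,s)\partial_s$. By (S1), $I_{L+1}(t,s)=1\{t=s\}$. Therefore
$$\sum_t\partial_t^k=\sum_t\partial_t\,\partial_{t,L+1}^{k-2}\,\partial_{t,1}-\sum_{j=1}^L\mathcal D_j,\qquad\mathcal D_j=\sum_{t,s}(I_j-I_{j+1})(t,s)\,\partial_t^{k-1}\partial_s.$$
The first sum is a tree operator of cost $a^*$. Fix $j$, put $j'=L+1-j$, and consider a pair with $(I_j-I_{j+1})(t,s)=1$.

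Suppose $j'>j$. Then $s$ is outside the $j'$-cell of $t$, and by (S2) so is every other date. Hence $\partial_t=\partial_{t,j'}$ and
$$\mathcal D_j=\sum_{t,s}(I_j-I_{j+1})(t,s)\,\partial_t\,\partial_s\,\partial_{t,j'}^{k-2}.$$
This is a difference of two tree operators of cost at most $(k-1)a_{j'}+a_{j+1}$.

Suppose $j'\le j$. By (S2), $t$ and $s$ are the only dates in their $j'$-cell. Hence $\partial_t+\partial_s=\partial_{t,j'}$, $\partial_t=\partial_{t,j+1}$ and $\partial_s=\partial_{s,j+1}$. Symmetrizing in $t$ and $s$ replaces $\partial_t^{k-1}\partial_s$ by $\frac12\partial_t\partial_s(\partial_t^{k-2}+\partial_s^{k-2})$. Since $k$ is odd, $\partial_t+\partial_s$ divides the bracket, and so
$$\mathcal D_j=\frac12\sum_{i=0}^{k-3}(-1)^i\sum_{t,s}(I_j-I_{j+1})(t,s)\,\partial_t\,\partial_s\,\partial_{t,j'}\,\partial_{t,j+1}^{\,i}\,\partial_{s,j+1}^{\,k-3-i}.$$
These tree operators have cost at most $(k-1)a_{j+1}+a_{j'}$.

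Each bound has the form $(k-1)x+y$, with $x^2+y^2=3+2/L$ and $a_1\le x,y\le a_{L+1}$. On this arc $x/y\le\sqrt3<k-1$, so the bound increases with $x$. Its maximum is therefore $a^*$. ∎

**Proof. [Theorem 2, lower bounds]** In each of three cases we fix the law of $U$. For $s=0,1$ we then draw a random function $\eta$ of the window and use the coded process with $m_t=f(\eta(W_t),s\Delta)$.

We show that the two resulting mixtures of laws of $(X_1,\dots,X_n)$ are $o(1)$ apart in total variation, and that all their components lie in the relevant class. Any estimator then errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under some component.

*The class $\mathcal P_1$.* Let $U$ be the periodic sequence of Lemma 5(i) with a uniform random phase. It is stationary and ergodic. Put $\epsilon=\omega_1$ and $\Delta=\epsilon^k/\log n$.

Independently on each $1$-cell, set $\eta=l\epsilon$, where $l\in\{0,\dots,d_0\}$ is drawn so that $Ef(l\epsilon,s\Delta)=\bar f(0,\Delta)$. Lemma 4(i) makes this possible for both $s$. The $n$ windows lie in distinct cells. So, given $U$, the $J_t$ are independent with probabilities $p_j(\bar f(0,\Delta),U_t)$, and the mixtures coincide. Here $\Delta=\rho^{ka_1+o(1)}$.

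*The class $\mathcal P_2$, $k$ even.* Let $U$ be i.i.d. uniform on $\mathcal U$. Repeat the construction with $(L+1)$-cells and $\epsilon=\omega_{L+1}$. The mixtures coincide given any $U$ that satisfies (S1). Here $\Delta=\rho^{ka_{L+1}+o(1)}$.

*The class $\mathcal P_2$, $k$ odd.* Keep this $U$ and $\epsilon$, and put $\Delta=\rho^{a^*}/\log^{3k+1}n$, so that $\Delta=o(\epsilon^{k-1})$. For each $1$-cell $A$, write the measure of Lemma 6 as $\nu=\nu_0-\nu_1$, the difference of its positive and negative parts. These have equal mass, at most $1/\Delta$ for large $n$.

Independently for each $A$, let $e(\cdot)$ on $A$ be the sum of the points of a Poisson process with intensity $\Delta\nu_s$, conditioned to have at most $\log n$ points. Then $|e|\le\rho$, and $e$ is constant on $(L+1)$-cells. Given $e$, independently on each $(L+1)$-cell set $\eta=e+l\epsilon$, where $l$ is drawn so that $Ef(e+l\epsilon,s\Delta)=F_s(e)$. Lemma 4(ii) makes this possible.

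Condition on a $U$ with sparse windows. The $J_t$ belonging to different $1$-cells are independent. By (S1), given $e$, those belonging to $A$ take prescribed values $(j_t)$ with probability
$$G_s=\prod_{t:W_t\in A}p_{j_t}(F_s(e_t),U_t),\qquad e_t=e(W_t).$$
By (S3), $G_s$ is a polynomial of degree at most $(L+1)D$ in the $e_t$, with bounded coefficients. Since $p_j$ is affine in $m$,
$$G_0=\exp\Big(-\Delta\sum_t\partial_t^k\Big)G_1.$$

On polynomials of this degree define $\mathcal T_sG=\int\{G(\cdot+h)-G\}\,\nu_s(dh)$, with the shifts of Lemma 6. These two operators commute, and $\mathcal T_0-\mathcal T_1=\sum_t\partial_t^k$. Without the conditioning on the number of Poisson points, we therefore have
$$EG_0=(e^{\Delta\mathcal T_0}G_0)(0)=(e^{\Delta\mathcal T_1}G_1)(0)=EG_1.$$

The conditioning changes each side by at most $C\,E[(1+Z)^{(L+1)D}1\{Z>\log n\}]=o(1/n)$, where $Z$ is Poisson with mean at most one. There are boundedly many choices of $(j_t)$ in each cell and at most $n$ occupied cells. With Lemma 5(ii), the mixtures are $o(1)$ apart. Here $\Delta=\rho^{a^*+o(1)}$.

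*Membership of the classes.* In every case $\eta$ is a sum over $j$ of functions that are constant on $j$-cells and bounded by $C\omega_j\log n$. So $|\eta|\le\rho$, and by (11) its Lipschitz constant for $d_\lambda$ is $O(1/\log n)$. Extend it to $[0,1]^K$ with the same two bounds, by McShane's extension and truncation. Composing with $\upsilon$ and $f$ gives Condition 4 for large $n$.

When $U$ is i.i.d., $\beta(j)=0$ for $j>K$. Let $X^0$ be the process coded from the constant $m_*$. The sequence $(X_1^0,\dots,X_K^0,X_{K+1},X_{K+2},\dots)$ is independent of $\mathcal F_0$. By (7) it differs from $(X_t)_{t\ge1}$ with probability at most $CK\rho$. Hence $\beta(j)\le CK\rho$ for all $j\geq 1$. For $j\le K$ we have $\varrho^j\ge\lambda^{K/2}\ge\rho^{a_{L+1}/2}\ge\rho^{\sqrt3/2}$. So Condition 5 holds for large $n$.

Finally, as $L\to\infty$ the exponents $ka_1$, $ka_{L+1}$ and $a^*$ tend to $k$, $\sqrt2k$ and $\sqrt2(k-1)+1$. ∎

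**Proof. [Theorem 3]** Suppose $\mathcal C$ is convex. By separation and second countability, $\mathcal C=\{\pi:\int h_j\,d\pi\le0\text{ for all }j\}$ for countably many continuous $h_j$ with $|h_j|\le1$. List the products $\xi_{l,t}$ of some $h_j(X_t)$ with the indicator of a rational box in finitely many lags, so that the $l$th uses at most $l$ lags. By a monotone class argument, for stationary laws,
$$\pi_0\in\mathcal C\text{ a.s.}\iff E\xi_{l,0}\le0\text{ for all }l.\tag{13}$$
Reject if $\sum_{t=l+1}^n\xi_{l,t}>\sqrt{2n\log(2^l/\alpha)}$ for some $l$. Under the null each sum is a supermartingale, and the Azuma–Hoeffding inequality bounds the level by $\alpha$. Under an alternative, (13) and the ergodic theorem give rejection for all large $n$, a.s.

Now suppose $\mathcal C$ is not convex. Take $q_0,q_1\in\mathcal C$ and $q_*\notin\mathcal C$ on the segment between them. Let $\mathcal E$ be the set of stationary ergodic laws with $\pi_0$ a.s. on this segment. Give it the metric $\sum_n2^{-n}\|P^n-P'^n\|_{TV}$, where $P^n$ is the law of $n$ consecutive observations.

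The stationary laws are complete in this metric. The constraint on $\pi_0$ is closed, by (13) applied to the segment. The ergodic laws form a $G_\delta$ in the weak topology, hence also in this finer one. So $\mathcal E$ is a nonempty Baire space. We claim that the null and the alternative are both dense in it.

Let $P\in\mathcal E$. The law of $X_t$ given $X_1,\dots,X_{t-1}$ has the form $(1-w_t)q_0+w_tq_1$, where $w_t$ is a function of those variables. Fix an integer $L$. For $u\in\{1/L^2,2/L^2,\dots,1\}^L$, generate a block of length $L$ by drawing $X_t$ from $q_1$ if $u_t\le w_t$, and from $q_0$ otherwise. Averaged over $u$, the law of the block is within $1/L$ of $P^L$.

Join independent blocks, one for each $u$, into a superblock. Repeat superblocks independently and apply a uniform random phase. This gives a stationary ergodic law $P'$ with $\|P'^n-P^n\|_{TV}\le(n+1)/L$. Appending one draw from $q_*$ to each superblock gives a law $P''$ with the same bound.

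Given the phase, either process is ergodic under the shift by one superblock. So the laws for two phases are either equal or, by the ergodic theorem, mutually singular on the past. Hence $\pi_0$ coincides a.s. with the conditional law given the past and the phase.

It follows that $\pi_0\in\{q_0,q_1\}$ under $P'$. Under $P''$, $\pi_0\in\{q_0,q_1,q_*\}$ and $q_*$ has positive probability. Letting $L\to\infty$ proves the claim.

Suppose a consistent test exists, with rejection probability $R_n(P)$, and take $\alpha<\alpha'<1$. Each $R_n$ is continuous on $\mathcal E$. The closed sets
$$\{R_n\le\alpha'\text{ for all }n\ge N\},\qquad\{R_n\ge\alpha'\text{ for all }n\ge N\},\qquad N\ge1,$$
cover $\mathcal E$. Those of the first kind contain no alternative, and those of the second kind contain no null law. All are therefore nowhere dense, which contradicts Baire's theorem. ∎

**Proof. [Corollary 1]** Take $g(x)=(x,\dots,x^d)$, and let $f(\eta,\gamma)$ collect the first $d$ moments of $N(\gamma\eta,\eta)$. The map is polynomial, and its first two coordinates determine $(\eta,\gamma)$.

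Gauss–Hermite quadrature writes $f$ as a strictly positive combination of $g$ at $d+1$ distinct nodes. The nodes lie in $\mathcal X$ when $s_+$ is small, and then $f\in\mathcal M$. For $d=2$ we have $\mathcal M=\{m:m_1^2<m_2<1\}$, which gives the stated condition.

Identify $f$ with the generating function $e^{\eta w}$ modulo $z^{d+1}$, where $w=\gamma z+z^2/2$. Then $\partial_\eta^j$ multiplies it by $w^j$, and $\partial_\gamma$ multiplies it by $\eta z$. Since $\gamma\ne0$, the powers $w,\dots,w^d$ are linearly independent modulo $z^{d+1}$. Moreover $z=\sqrt{\gamma^2+2w}-\gamma$ has a nonzero Taylor coefficient on every $w^j$, $j\ge1$. So (4) holds with $k=d$, and Theorems 1 and 2 apply. ∎
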